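# Ranking as a Sequence of Context-Dependent Classifications: The Optimal Guarantee of Additive Losses for Mean Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lan, Ma and Li modeled ranking as a sequence of classifications, and proved that the resulting essential loss bounds (1−MAP) from above when the classifier is induced by a scoring function. In this work, we determine how well the minimization of such a loss can optimize MAP when the classifier may depend arbitrarily on the list it is shown. We consider all losses that are sums of label-dependent costs over sub-lists of $n$ objects, where the classifier picks $s$ objects in succession from each sub-list. A randomized decoder then turns the classifier into one ranking. We ask for the smallest $\Gamma$ such that, on every data distribution, a classifier with no more loss than a given ranker has at most $\Gamma$ times its (1−MAP). With $\Lambda=\log n/\log(2s)$, we prove that

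$$\Gamma=(1+o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}\qquad(\Lambda\to\infty),$$

and that $\Gamma$ is bounded when $\Lambda$ is bounded. For single classifications the optimal factor is thus $(1+o(1))\ln\ln n/\ln\ln\ln n$, whereas the factor of the essential loss is $\Omega(n/\log n)$. In this model, a constant factor is possible if and only if the sequences have length $n^{\Omega(1)}$.

## 1 Introduction

A ranking model is trained with a loss function and evaluated with a ranking measure, such as Mean Average Precision (MAP). Chen et al. [6] asked whether minimizing the former optimizes the latter. They decomposed ranking into classification tasks, each of which asks for the best object among those that remain. The weighted number of errors in these tasks, called the *essential loss*, lies between (1−MAP) and several standard losses, up to scaling. They left open the wider use of this decomposition, and its behavior under noisy labels.

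Two issues stand between this result and an answer to their question. First, an upper bound says little when no model makes it small. What one needs is a comparison: a model with less loss than a given ranker should not have much more ranking error. Second, the classifier in [6] is induced by a scoring function, so its answers on different lists always agree with one order. Sequence models [4] and setwise rerankers based on language models [14] do rank by repeated classification, but they read the whole candidate list, and their answers need not agree with any order.

It is therefore natural to ask *how good a guarantee for MAP can be obtained from any classification loss of this kind*. We allow any collection of sub-lists, any costs depending on the labels, and any method of decoding the classifier into a ranking. We also let the classifier run for $s$ steps on a sub-list before it is charged. The case $s=1$ includes training on the ground-truth sequence of tasks, known as teacher forcing. When $s=n$, the measure itself is an admissible loss.

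The difficulty is that MAP treats two kinds of error differently. Suppose there are $m$ relevant objects. Moving one of them down costs at most $1/m$, however far it goes. Moving an irrelevant object up to position $r$ costs about $\ln(m/r)/m$. A context-dependent classifier can favor an object on lists of some lengths and reject it on lists of other lengths, and the decoder must resolve this conflict without knowing $m$.

We determine the optimal factor, including its leading constant. It is $(1+o(1))\ln\Lambda/\ln\ln\Lambda$ as $\Lambda=\log n/\log(2s)$ tends to infinity. On the positive side, single classifications on random sub-lists achieve $(1+o(1))\ln\ln n/\ln\ln\ln n$, while the essential loss and the number of misordered pairs lose a nearly linear factor. On the negative side, no choice of tasks, costs and decoder gives a constant factor with $s=n^{o(1)}$. For $s\ge2$ this obstruction is caused entirely by context dependence: for classifiers induced by scoring functions, (1−MAP) is exactly a two-step loss.

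## 2 Related work

In this section, we recall the ranking measure, the essential loss, and earlier results on their relationship.

### 2.1 Ranking measure

Identify the objects with $[n]=\{1,\dots,n\}$, where $n\ge2$. Let $R\neq\emptyset$ be the set of relevant objects and $m=|R|$. Multi-level ratings are thresholded, as is usual for MAP. If a ranking $\pi$ puts the relevant objects at positions $r_1<\dots<r_m$, we write

$$M(\pi,R)=\sum_{j=1}^m\Big(1-\frac j{r_j}\Big),\qquad \mathrm{err}(\pi,R)=1-MAP(\pi,R)=\frac{M(\pi,R)}m .$$

Thus each relevant object contributes to $M$ the number of irrelevant objects before it, divided by its position. We call $\pi$ *perfect* for $R$ if $M(\pi,R)=0$.

### 2.2 Essential loss

Let $y$ be a perfect ranking. Its $k$-th task is to select $y(k)$ from $\{y(k),\dots,y(n)\}$. The essential loss used for MAP is the number of failed tasks, minimized over all perfect $y$. Suppose that $m<n$ and that the classifier always selects the first available object in a ranking $\pi$. Then the essential loss equals $m-i_0+1$, where $i_0$ is the position of the first irrelevant object in $\pi$, and it is at least $M(\pi,R)$ [6, Lemma 1 and Theorem 1].

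### 2.3 Previous bounds

Calauzènes et al. [5] proved that no convex loss on $n$ scores, followed by sorting, is calibrated for MAP. Ramaswamy and Agarwal [9] showed that convex calibration is possible in dimension $n(n+1)/2$ and needs dimension at least $n(n-1)/2-4$. Struminsky et al. [13] gave additive guarantees for an inconsistent quadratic surrogate. These results concern the distance to the unrestricted Bayes risk. They do not give a multiplicative comparison with an arbitrary ranker.

The closest work is on reductions to classification. Balcan et al. [3] and Ailon and Mohri [1] decode a possibly intransitive pairwise classifier into a ranking. In [1], the bipartite misranking loss is preserved exactly in expectation, and a family of weighted pairwise losses is preserved within a factor of two. This family does not contain (1−MAP). Ross and Bagnell [12] analyzed how errors accumulate when a general sequential policy is trained only along correct trajectories.

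Our proofs borrow several ideas. The effect of random sub-lists on ranking measures was computed by Rendle [10]. Lemma 3 below is an application of Rado's theorem [8], and related statements are known for marginal choice probabilities [2]. The rule in Lemma 6 is a discrete form of Riesz's rising sun argument [11]. The averaging over scales in Theorem 2 is in the spirit of lower bounds for maintaining partial sums [7].

## 3 Main results

We first define the optimal ratio $\Gamma(n,s)$. We then bound it from above by constructing a loss, and from below by constructing classifiers. Throughout, $1\le s\le n$ and

$$\Lambda=\frac{\log_2n}{\log_2(2s)} .$$

### 3.1 Sequence losses: ranking with context-dependent classifiers

**Definition 1.** *An $s$-step classifier $T$ assigns to each nonempty $S\subseteq[n]$ an ordered list $T(S)$ of $\min(s,|S|)$ distinct elements of $S$. For a ranking $\pi$, the classifier $T_\pi$ lists the first such elements in the order of $\pi$. An $s$-step loss is a function*

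$$L(T,R)=\sum_{S}c_R\big(S,T(S)\big)$$

*with arbitrary real costs $c_R$. A decoder maps each $T$ to a random ranking $\mathrm{dec}(T)$, without access to $R$.*

Errors of random rankings are understood in expectation. Examples of one-step losses are the weighted numbers of misordered pairs, and the weighted task errors of Section 2.2 for a fixed or random perfect $y$.

On a random query, a trained model provides a classifier $T$, a competing ranker provides a ranking $\pi$, and the labels provide $R$. We make no assumption on their joint distribution.

**Definition 2.** *A loss and a decoder have ratio $\Gamma\ge1$ if, for every distribution of triples $(T,\pi,R)$,*

$$\mathbb E\,L(T,R)\le\mathbb E\,L(T_\pi,R)\quad\Longrightarrow\quad \mathbb E\,\mathrm{err}(\mathrm{dec}(T),R)\le\Gamma\,\mathbb E\,\mathrm{err}(\pi,R).$$

*We denote by $\Gamma(n,s)$ the infimum of the ratios of all $s$-step losses and decoders.*

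For example, suppose a model class contains the classifiers induced by a class $\mathcal F$ of scoring functions. A minimizer of the expected loss over the model class then has at most $\Gamma$ times the error of any member of $\mathcal F$.

**Lemma 1.** *Ratio $\Gamma$ is achievable if and only if there are an $s$-step loss with non-negative costs and a decoder such that, for all $T,\pi,R$,*

$$\text{(a)}\ \ L(T_\pi,R)\le\Gamma\,\mathrm{err}(\pi,R),\qquad\qquad\text{(b)}\ \ \mathrm{err}(\mathrm{dec}(T),R)\le L(T,R).$$

*Proof.* Conditions (a) and (b) clearly give ratio $\Gamma$. Conversely, suppose that $L$ and $\mathrm{dec}$ have ratio $\Gamma$. There are finitely many triples, so Farkas' lemma gives $\alpha\ge0$ with

$$\mathrm{err}(\mathrm{dec}(T),R)-\Gamma\,\mathrm{err}(\pi,R)\le\alpha\big(L(T,R)-L(T_\pi,R)\big)$$

for every triple. Replace each cost by $\alpha\big(c_R(S,o)-\min_{o'}c_R(S,o')\big)$. The new costs are non-negative, and the inequality now holds with $\alpha=1$. Taking $T$ with zero loss on $R$ gives (a). Taking $\pi$ perfect for $R$ gives (b). □

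### 3.2 Sequence losses: upper bound on the optimal ratio

The decoder works in two stages. It first estimates the logarithm of the position of each object, and then refines these estimates into a ranking.

Fix an integer $g\ge2$, and put $\eta=2^{-g}$ and $\Delta=g+2$. The notation $\lesssim$ hides factors depending only on $\eta$. Let

$$X=\lceil\log_2n\rceil,\qquad h=\lfloor\log_2m\rfloor .$$

We assume $m<n$, since for $m=n$ the error and all the losses below vanish. The scales $x,y$ are non-negative integers.

For $k\ge1$, define the error at cutoff $k$ by

$$e_k(\pi,R)=\#\{j:\ j\le k<r_j\}.$$

For $k\le m$, this counts the irrelevant objects in the first $k$ positions, and so is non-decreasing in $k$. For $k\ge m$, it counts the relevant objects outside these positions.

**Lemma 2.** *For every ranking, $\sum_{k\le m}e_k/k\le2M$. Moreover, $e_k\le M/(1-m/k)$ for $k>m$, and $e_k\le nM$ for all $k$.*

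*Proof.* For $j\le m$ we have

$$\frac{e_j}j\le\min\Big(1,\frac{r_j-j}j\Big)\le2\Big(1-\frac j{r_j}\Big).\tag{1}$$

Each index counted by $e_k$ contributes at least $1/n$ to $M$, and at least $1-m/k$ if $k>m$. □

We now define the tasks. Let $0<p\le1$ and let $v\le s$ be a positive integer. Draw $S$ by keeping each object independently with probability $p$. Let $T^v(S)$ be the set of the first $\min(v,|S|)$ picks, and define the $s$-step loss

$$\ell_{p,v}(T,R)=\frac1p\,\mathbb E\Big[\min(v,|S\cap R|)-|T^v(S)\cap R|\Big].$$

Its costs are non-negative. Let $N$ be the time of the $v$-th success in independent trials with success probability $p$. Put $D(r)=\Pr(N\ge r)$ and $w_i=\Pr(i\in T^v(S))/p\in[0,1]$. For $T=T_\pi$, the object $i$ at position $r$ has $w_i=D(r)$. Therefore, for every $T$,

$$\ell_{p,v}(T,R)=\sum_{r\le m}D(r)-\sum_{i\in R}w_i,\qquad \sum_{i\le n}w_i=\sum_{r\le n}D(r),\tag{2}$$

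and for every $\pi$,

$$\ell_{p,v}(T_\pi,R)=\sum_{j\le m}\big(D(j)-D(r_j)\big)=\mathbb E\,e_N(\pi,R).\tag{3}$$

**Lemma 3.** *Given $T,p,v$, there is a random ranking $\sigma$ with $\mathbb E\,\ell_{p,v}(T_\sigma,R)=\ell_{p,v}(T,R)$ for all $R$.*

*Proof.* By (2) and non-negativity, $w$ is majorized by $(D(1),\dots,D(n))$. Rado's theorem [8] states that a vector majorized by another is a convex combination of its permutations. Draw $\sigma$ according to this combination, and apply (2). □

Write $p_x=2^{-x-1}$, $q_x=1-p_x$ and $\ell_x=\ell_{p_x,1}$. Let $\sigma_x$ be the ranking that Lemma 3 provides for $\ell_x$. We will use

$$\ell_x(T_\pi,R)=\sum_{k\ge1}p_xq_x^{k-1}e_k=\sum_{j\le m}\big(q_x^{j-1}-q_x^{r_j-1}\big),\qquad 4^{-kp_x}\le q_x^k\le e^{-kp_x}.\tag{4}$$

**Lemma 4.** *For every $\pi$ and $R$, $\ \sum_{x\le h+1}\ell_x(T_\pi,R)\lesssim M(\pi,R)$.*

*Proof.* Use the first expression in (4). We have $\sum_xp_xq_x^{k-1}\le2\sum_xp_xe^{-kp_x}=O(1/k)$. By Lemma 2, the terms with $k\le m$ thus contribute $O(M)$. For a fixed $x$, the terms with $k>m$ contribute at most

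$$e^{-p_xm}\sum_j\min\big(1,p_x(r_j-j)\big)\le2M\,e^{-p_xm}\max(1,p_xm),$$

by (1). For $x\le h+1$, the numbers $p_xm$ are at least $1/4$ and form a geometric progression. These contributions therefore also sum to $O(M)$. □

The next lemma extracts from $T$ a candidate set $V_x$ at each scale. This is the only place where the construction uses $s>1$: longer sequences make the candidate sets nested over longer blocks of scales.

**Lemma 5.** *Let $\lambda=\lfloor\frac12\log_2s\rfloor$ if this value satisfies $2^\lambda\ge18\ln n$ and if $n\ge2/\eta$. Otherwise let $\lambda=1$. There are $s$-step losses $\tilde\ell_x$ with non-negative costs, and random sets $V_x$ constructed from $T$ alone, such that:*

1. *$\mathbb E|V_x\setminus R|\lesssim\tilde\ell_x(T,R)$ for $x\le h-\Delta$, and $\mathbb E|R\setminus V_x|\le\tilde\ell_x(T,R)/(1-2\eta)$ for $x\ge h+\Delta$.*
2. *$\sum_{x\le h-\Delta}\tilde\ell_x(T_\pi,R)\lesssim M(\pi,R)$, and $\tilde\ell_x(T_\pi,R)\le M(\pi,R)/(1-2\eta)$ for $x\ge h+\Delta$.*
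3. *$V_x\subseteq V_{x+1}$ unless $\lambda$ divides $x+1$, and $V_x=[n]$ for $x\ge X$.*

*Proof.* Setting $V_x=[n]$ for $x\ge X$ is compatible with all the claims, so we define $V_x$ only for $x<X$. We treat the two choices of $\lambda$ separately.

(1) Suppose $\lambda=1$. Let $\tilde\ell_x=\ell_x$, and let $V_x$ consist of the objects in the first $k=2^{x+g}$ positions of $\sigma_x$.

If $x\le h-\Delta$, then $2k\le m$, and (4) gives

$$\ell_x(T_{\sigma_x},R)\ge kp_xq_x^{2k}\,e_k(\sigma_x,R)\ge2^{g-1}4^{-2^{g}}\,|V_x\setminus R| .$$

If $x\ge h+\Delta$, then $p_xm\le\eta$. Each object of $R\setminus V_x$ then contributes at least $1-p_xm-e^{-p_xk}\ge1-2\eta$ to the second sum in (4). Lemma 3 now gives claim 1.

The first part of claim 2 follows from Lemma 4. For the second, the weighted AM–GM inequality gives $q^j\le\frac jrq^r+1-\frac jr$ for $j\le r$. Hence $q^j-q^r\le1-j/r$, and $\ell_x(T_\pi,R)\le M/q_x\le M/(1-\eta)$. No inclusion is required in claim 3.

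(2) Suppose $2^\lambda\ge18\ln n$ and $n\ge2/\eta$, with $\lambda=\lfloor\frac12\log_2s\rfloor$. At scale $x$ take

$$p=\min\big(1,2^{\lambda-\lambda\lfloor x/\lambda\rfloor}\big),\qquad v=p2^x,\qquad\tilde\ell_x=\ell_{p,v},\qquad V_x=\{i:w_i\ge\eta\}.$$

Here $v$ is an integer and $v<2^{2\lambda}\le s$. Within a block of $\lambda$ scales, $p$ is constant and $v$ increases. This proves claim 3.

If $p=1$, then $N=2^x$. Otherwise $v\ge2^\lambda$, and the Chernoff bounds give $\Pr(N\le2^{x-1})\le e^{-v/6}$ and $\Pr(N>2^{x+1})\le e^{-v/4}$. In both cases,

$$\Pr\big(2^{x-1}<N\le2^{x+1}\big)\ge1-n^{-2}.\tag{5}$$

By (2) and (5), for $x\le h-\Delta$ and $x\ge h+\Delta$ respectively,

$$\eta|V_x\setminus R|\le\sum_{i\notin R}w_i=\tilde\ell_x+\sum_{m<r\le n}D(r)\le\tilde\ell_x+\frac\eta2,$$

$$(1-\eta)|R\setminus V_x|\le\sum_{i\in R}(1-w_i)=\tilde\ell_x+\sum_{r\le m}\big(1-D(r)\big)\le\tilde\ell_x+\frac\eta2 .$$

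Each cardinality is either zero or at least one. In the latter case $\eta/2$ can be absorbed on the left, which proves claim 1.

For claim 2, use (3). By Lemma 2, the exceptional event in (5) contributes at most $M/n$. If $x\ge h+\Delta$, then $2^{x-1}>m/\eta$, so

$$\tilde\ell_x(T_\pi,R)\le\frac M{1-\eta}+\frac Mn\le\frac M{1-2\eta}.$$

If $x\le h-\Delta$, then $2^{x+2}\le m$, so

$$\tilde\ell_x(T_\pi,R)\le e_{2^{x+1}}+\frac Mn\le2\sum_{2^{x+1}\le k<2^{x+2}}\frac{e_k}k+\frac Mn .$$

The sum over these $x$ is at most $5M$. □

An object can enter and leave the sets $V_x$ many times. We summarize its history by one number. Fix an integer $B\ge2$, and define the *level* $\kappa_i$ of object $i$ as the smallest minimizer over $x\ge0$ of

$$F_i(x)=\sum_{y<x}\Big(I_{\{i\in V_y\}}-\frac\eta B\Big).$$

Then $\kappa_i\le X$, and the levels do not depend on $R$. We measure their two kinds of error by

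$$U=\#\{i\in R:\ \kappa_i>h+\Delta\},\qquad J=\sum_{i\notin R}(h-\Delta+1-\kappa_i)_+ .$$

Let $x_0=h+\Delta$, and let $x_1$ be the least multiple of $\lambda$ exceeding $x_0$. Put

$$A=\max\big(0,\lfloor\log_B(X/\lambda)\rfloor\big),\qquad W_a=\{x_0,\dots,x_0+\lambda B^a-1\}.$$

**Lemma 6.** *We have $J\le\frac B\eta\sum_{x\le h-\Delta}|V_x\setminus R|$ and*

$$U\le|R\setminus V_{x_0}|+|R\setminus V_{x_1}|+\frac1{1-\eta}\sum_{a=0}^A\frac1{|W_a|}\sum_{x\in W_a}|R\setminus V_x| .$$

*Proof.* If $\kappa_i\le h-\Delta$, then $F_i(h-\Delta+1)\ge F_i(\kappa_i)$. So $i$ belongs to at least $\frac\eta B(h-\Delta+1-\kappa_i)$ of the sets $V_x$ with $x\le h-\Delta$. Summing over $i\notin R$ bounds $J$.

Now let $i\in R$ have $d=\kappa_i-x_0>0$. Since $F_i(\kappa_i)<F_i(x_0)$, it belongs to fewer than $\eta d/B$ of the sets $V_x$ with $x_0\le x<x_0+d$.

- If $d<\lambda$, then $i\notin V_x$ for some $x_0\le x<x_0+\lambda$. By nesting within blocks, $i\notin V_{x_0}$ or $i\notin V_{x_1}$.
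- If $d\ge\lambda$, choose $a\le A$ with $\lambda B^a\le d<\lambda B^{a+1}$. Then $i\in V_x$ for fewer than $\eta|W_a|$ of the scales $x\in W_a$.

In both cases, $i$ contributes at least one to the right-hand side. □

Sorting by level is not enough. Levels do not order the objects near position $m$. Also, if the early levels are nearly empty, an irrelevant object can come first despite having a large level. The next lemma repairs both defects, while keeping the coefficient of $U$ close to one.

**Lemma 7.** *From any levels $\kappa_i\in\{0,\dots,X\}$ and rankings $\sigma_0,\dots,\sigma_X$, one can construct a random ranking $\pi$ such that, for all $R$ with $m<n$,*

$$\mathbb E\,M(\pi,R)-(1+16\eta)U\ \lesssim\ J+\sum_{x\le h+1}\ell_x(T_{\sigma_x},R).$$

*Proof.* First, we construct $\pi$. Draw $k_x$ uniformly from $\{2^x,\dots,2^{x+1}-1\}$. Let $Z_x$ be the set of objects in the first $k_x$ positions of $\sigma_x$, and put

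$$K_x=\bigcup_{y\le x}\{i\in Z_y:\ \kappa_i\le y+\Delta+1\}.$$

These sets are nested, $|K_x|<2^{x+2}$, and $K_X=[n]$.

We pad them to size at least $n_x=\lfloor\eta^22^x\rfloor$, working downward from $\bar K_X=[n]$. If $|K_x|\ge n_x$, let $\bar K_x=K_x$. Otherwise, add a uniformly random subset of $\bar K_{x+1}\setminus K_x$ to reach size $n_x$. Since $|\bar K_{x+1}|\ge n_{x+1}\ge2n_x$, each candidate is added with probability at most $1/2$.

Call $\bar K_x\setminus\bar K_{x-1}$ *tier $x$*, with $\bar K_{-1}=\emptyset$. The ranking $\pi$ lists the tiers in increasing order, and orders tier $x$ by $\sigma_x$. Tier $x$ has fewer than $2^{x+2}$ objects, all at positions greater than $\eta^22^{x-1}$.

Second, we fix $R$ and the numbers $k_x$, and bound the errors of the sets $K_x$. Let $t$ be the last index with $k_t\le m$. Then $t\in\{h-1,h\}$, $0\le t<X$, and $2^t\le m<2^{t+2}$. Put $\varepsilon_x=e_{k_x}(\sigma_x,R)$. This equals $|Z_x\setminus R|$ for $x\le t$, and $|R\setminus Z_x|$ for $x>t$. Since $t+\Delta+1\ge h+\Delta$,

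$$|R\setminus K_{t+1}|\le\varepsilon_{t+1}+U,\qquad|K_t|\ge k_t-\varepsilon_t-U.\tag{6}$$

An irrelevant object $i$ that first appears in $K_y$, with $y\le t$, lies in $Z_y$ and has $y\ge\kappa_i-\Delta-1$. It thus belongs to at most $(h-\Delta+1-\kappa_i)_++2\Delta+1$ of the sets $K_0,\dots,K_t$. Hence

$$\sum_{x\le t}|K_x\setminus R|\le J+(2\Delta+1)\sum_{x\le t}\varepsilon_x.\tag{7}$$

Third, we split $M(\pi,R)$ into three parts.

(i) The relevant objects outside $\bar K_{t+1}$ contribute at most $\varepsilon_{t+1}+U$, by (6).

(ii) Consider the misordered pairs inside tier $t+1$. If a relevant object has $d$ irrelevant predecessors in $\sigma_{t+1}$, its contribution from these pairs is at most $\min(1,d/(\eta^22^t))$. Its term in the second sum of (4), at scale $t+1$, is at least $\frac18\min(1,d/2^{t+2})$. So this part is at most $32\eta^{-2}\ell_{t+1}(T_{\sigma_{t+1}},R)$.

(iii) The remaining part $Q$ comes from irrelevant objects of $\bar K_t$ that precede relevant objects of $\bar K_{t+1}$. There are two cases.

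- Suppose $|K_t|\ge n_t$, so that $\bar K_t=K_t$. Averaging over the padding gives $\mathbb E|\bar K_x\setminus R|\le|K_x\setminus R|+\frac12\mathbb E|\bar K_{x+1}\setminus R|$. Thus $\sum_{x\le t}\mathbb E|\bar K_x\setminus R|\le2\sum_{x\le t}|K_x\setminus R|$. Tier $x\le t+1$ contributes at most $8\eta^{-2}|\bar K_{\min(x,t)}\setminus R|$ to $Q$. By (7), $\mathbb EQ\lesssim J+\sum_{x\le t}\varepsilon_x$.
- Suppose $|K_t|<n_t$. Then $|\bar K_t|\le\eta^2m$, and $Q\le\sum_{j\le m}\min(1,\eta^2m/j)\le2\eta m$. By (6), $\varepsilon_t+U>2^{t-1}>m/8$. Therefore $Q\le16\eta(\varepsilon_t+U)$.

Finally, we extend the sums over $x$ to all $x\le h+1$ and average over the $k_x$. For $k<2^{x+1}$ we have $p_xq_x^{k-1}\ge2^{-x-3}$, so $\mathbb E\varepsilon_x\le8\ell_x(T_{\sigma_x},R)$. This completes the proof. □

**Theorem 1.** *For each $\eta=2^{-g}$ with integer $g\ge2$, there is a constant $C_\eta$ such that, for all $n,s$ and every integer $B\ge2$,*

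$$\Gamma(n,s)\le C_\eta B+\frac{1+16\eta}{(1-2\eta)^3}\,\log_B\big(C_\eta\Lambda\ln(2+\Lambda)\big).$$

*Proof.* The decoder constructs the rankings $\sigma_x$, the sets $V_x$ and the levels $\kappa_i$, and applies Lemma 7. For a constant $C$ depending only on $\eta$, define

$$L=\frac Cm\Big(\sum_{x\le h+1}\ell_x+B\sum_{x\le h-\Delta}\tilde\ell_x+\tilde\ell_{x_0}+\tilde\ell_{x_1}\Big)+\frac{1+16\eta}{m(1-2\eta)^2}\sum_{a=0}^A\frac1{|W_a|}\sum_{x\in W_a}\tilde\ell_x.\tag{8}$$

This is an $s$-step loss with non-negative costs. If $C$ is large enough, condition (b) of Lemma 1 follows from Lemmas 3, 6 and 7 and claim 1 of Lemma 5. By Lemma 4 and claim 2 of Lemma 5, condition (a) holds with

$$\Gamma=O_\eta(B)+\frac{1+16\eta}{(1-2\eta)^3}(A+1).$$

It remains to check that $X/\lambda\lesssim\Lambda\ln(2+\Lambda)$. Note that $\Lambda\ge1/2$. In case (2) of Lemma 5, $\lambda\ge\frac15\log_2(2s)$, so $X/\lambda\le10\Lambda$. In case (1), either $n<2/\eta$, so that $X\lesssim1$, or $s<4(18\ln n)^2$. In the latter situation $X\lesssim\Lambda\ln(2+X)$, which implies $X\lesssim\Lambda\ln(2+\Lambda)$. □

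### 3.3 Sequence losses: lower bound on the optimal ratio

The last sum in (8) spends about one unit of weight on each of $A+1$ windows of scales. We now show that every loss must do so. The proof uses one object that is relevant in a small relevant set and irrelevant for a large one. The auxiliary notation in this subsection is independent of Section 3.2.

**Lemma 8.** *Let $t_1<\dots<t_b$ be a uniformly random $b$-subset of $[N]$, where $b\ge1$. Then $\mathbb E\log_2(t_{\min(s,b)}/t_1)\le\log_2s+2$.*

*Proof.* We have $\mathbb E\,t_j=j(N+1)/(b+1)\le jN/b$. By Jensen's inequality, $\mathbb E\log_2t_{\min(s,b)}\le\log_2(sN/b)$. Also $\Pr(t_1\le z)\le zb/N$ for $z\ge0$, so

$$\mathbb E\log_2\frac N{bt_1}\le\int_0^\infty2^{-z}\,dz<2 .\qquad\square$$

**Theorem 2.** *If an $s$-step loss and a decoder have ratio $\Gamma$, then for every $\eta=2^{-g}$ with integer $g\ge1$,*

$$\Big(\frac\Gamma{(1-\eta)^2}+1\Big)\ln\Big\lceil\frac{12\Gamma}\eta\Big\rceil\ \ge\ \ln\frac\Lambda{16}.$$

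*Proof.* Take a loss and a decoder as in Lemma 1. Averaging both over all renamings of the objects preserves (a) and (b), so we may assume that the costs are invariant under renaming. In particular, given $R$ and $S$, the cost of an output depends only on which of its entries are relevant. By (a) and non-negativity, $c_R(S,T_\pi(S))=0$ whenever $\pi$ is perfect for $R$.

First, we define the labels and their budgets. Single out an object $*$, and put the other objects in a uniformly random order $\tau$. The *scale* of the $k$-th object in $\tau$ is $\lfloor\log_2k\rfloor$. Let $X=\lfloor\log_2n\rfloor$. For $0\le x\le X$, let $P_x$ be the set of the first $2^x-1$ objects of $\tau$, and put $R_x=P_x\cup\{*\}$. Let $\rho_x$ be the ranking obtained by inserting $*$ immediately after $P_x$.

The ranking $\rho_w$ is perfect for $R_x$ when $w\le x$, and for $P_y$ when $w\ge y\ge1$. For $w<y$, define

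$$\nu_x(S)=|R_x|\;c_{R_x}\big(S,T_{\rho_X}(S)\big),\qquad\psi_{w,y}(S)=|P_y|\;c_{P_y}\big(S,T_{\rho_w}(S)\big).$$

Condition (a) gives

$$\sum_S\nu_x(S)\le\Gamma,\qquad\sum_S\psi_{w,y}(S)\le\Gamma\sum_{j=2^w}^{2^y-1}\frac1{j+1}\le\Gamma(y-w)\ln2.\tag{9}$$

Second, we show that $R_x$ and $P_y$ are in conflict when $y>x+g$. Let a ranking $\pi$ put $*$ at position $r$. If $r\ge2^{x+g}$, then $M(\pi,R_x)\ge1-\eta$. Otherwise, the $j$-th object of $P_y$ in $\pi$ is at position at least $j+1$ for all $j\ge2^{x+g}-1$, so $M(\pi,P_y)\ge(y-x-g)\ln2$. Thus every ranking, and hence every random ranking, satisfies

$$\frac{M(\pi,R_x)}{1-\eta}+\frac{M(\pi,P_y)}{(y-x-g)\ln2}\ge1.\tag{10}$$

Third, we construct a classifier. Fix $\tau$, such a pair $x,y$, and integers $w\le x$ and $u\ge1$. Let $z_x(S)$ be the least scale that is at least $x$ and occurs in $S\setminus\{*\}$, or $\infty$ if there is none. Define $T(S)$ case by case.

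- If $|S\cap P_x|\ge s$ or $z_x(S)\ge y$, then $T_{\rho_x}(S)=T_{\rho_y}(S)$. Use this output. It costs nothing for either $R_x$ or $P_y$.
- Otherwise, if $z_x(S)<x+u$, call $S$ *near $x$* and use $T_{\rho_w}(S)$. It costs nothing for $R_x$.
- In the remaining case, $x+u\le z_x(S)<y$. Use $T_{\rho_X}(S)$. It costs nothing for $P_y$.

Applying (10) to $\mathrm{dec}(T)$ and using (b), we obtain

$$\frac1{1-\eta}\sum_{S:\ x+u\le z_x(S)<y}\nu_x(S)\ +\ \frac1{(y-x-g)\ln2}\sum_{S\text{ near }x}\psi_{w,y}(S)\ \ge\ 1.\tag{11}$$

Fourth, we show that the second term is small on average. Put

$$B=\lceil12\Gamma/\eta\rceil,\qquad\lambda=\lceil\log_2s\rceil+3 .$$

For an integer $a\ge1$, let $d=\lambda B^a$, $u=2d/B$ and $y=w+2d$, where $y\le X$. Let $x$ be uniform on $\{w,\dots,w+d-1\}$. Since $d\ge B\ge2g$, we have $y-x-g\ge d/2$.

Fix $S$, and condition on the sets $P_w$ and $P_y$. By invariance, this determines $\psi_{w,y}(S)$. The $b$ objects of $S\cap(P_y\setminus P_w)$ still occupy uniformly random positions in that segment of $\tau$. If $b=0$, then $S$ is near none of the values of $x$. Otherwise, let $z^-$ and $z^+$ be the scales of the first and the $\min(s,b)$-th of these objects.

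If $S$ is near $x$, then $|S\cap P_x|<s$, so the first object of $S\setminus\{*\}$ after $P_x$ is among these $\min(s,b)$ objects. Consequently $z^--u<x\le z^+$. If $t_1<\dots<t_b$ are the positions within the segment, then $z^+-z^-\le1+\log_2(t_{\min(s,b)}/t_1)$. By Lemma 8, the conditional probability that $S$ is near $x$ is at most

$$\frac{u+\lambda}d\le\frac3B .$$

By (9), the expectation of the second term of (11) is therefore at most

$$\frac3B\cdot\frac{2d\,\Gamma\ln2}{(d/2)\ln2}=\frac{12\Gamma}B\le\eta .$$

Since $y-x\le2d$, we conclude that

$$\mathbb E_{\tau,x}\sum_{S:\ 2\lambda B^{a-1}\le z_x(S)-x<2\lambda B^a}\nu_x(S)\ \ge\ (1-\eta)^2.\tag{12}$$

Finally, we add up the windows. Let $A=\max(0,\lfloor\log_B(X/(2\lambda))\rfloor)$, and suppose $A\ge1$. Take $x$ uniform on $\{0,\dots,\lambda B^A-1\}$. For each $1\le a\le A$, this range splits into intervals of length $d=\lambda B^a$, all with $y\le2\lambda B^A\le X$. Thus (12) holds for this one distribution of $x$ and every such $a$. The ranges of $z_x(S)-x$ in (12) are disjoint for different $a$. By the first bound in (9),

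$$\Gamma\ge(1-\eta)^2A .$$

This inequality is trivial when $A=0$. The theorem follows, since $B^{A+1}>X/(2\lambda)\ge\Lambda/16$. □

### 3.4 Summary

The two bounds match.

**Theorem 3.** *Uniformly over $n\ge2$ and $1\le s\le n$, as $\Lambda\to\infty$,*

$$\Gamma(n,s)=(1+o(1))\frac{\ln\Lambda}{\ln\ln\Lambda}.$$

*On any family of pairs $(n,s)$, the ratio $\Gamma(n,s)$ is bounded if and only if $\Lambda$ is bounded. In particular, for every fixed $s$,*

$$\Gamma(n,s)=(1+o(1))\frac{\ln\ln n}{\ln\ln\ln n}.$$

*Proof.* Fix $\eta$, and take $B=\lceil\ln\Lambda/(\ln\ln\Lambda)^2\rceil$ in Theorem 1. Then $B=o(\ln\Lambda/\ln\ln\Lambda)$ and $\ln B=(1+o(1))\ln\ln\Lambda$. This gives the upper bound with leading constant $(1+16\eta)/(1-2\eta)^3$.

For the lower bound, we may assume $\Gamma\le\ln\Lambda$. Then $\ln\lceil12\Gamma/\eta\rceil\le(1+o(1))\ln\ln\Lambda$, and Theorem 2 gives the leading constant $(1-\eta)^2$. Now let $\eta\to0$.

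If $\Lambda$ is bounded, apply Theorem 1 with $B=2$ and $\eta=1/4$. □

The guarantee is stable under inexact training. Suppose the expected loss (8) of a model exceeds that of a competing ranker by at most $\epsilon$. By (a) and (b), its decoded (1−MAP) is at most $\Gamma$ times that of the ranker, plus $\epsilon$.

## 4 Discussion

We first compare (8) with existing losses. Because of its minimum over perfect rankings, the essential loss is not given in the additive form of Definition 1. Definition 2 nevertheless applies to it without change.

**Proposition 1.** *With any decoder, the ratio of the essential loss is at least $m/(2\ln(m+1))$, where $m=\lfloor n/2\rfloor$. The ratio of the number of misordered pairs is at least $n/2$.*

*Proof.* A ranking $\pi'$ is perfect for each of its prefixes. Applying Definition 2 to the single triple $(T_{\pi'},\pi',R)$ for each prefix $R$, we see that a finite ratio forces $\mathrm{dec}(T_{\pi'})=\pi'$.

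Let $|R|=m$. Let $\pi$ list one irrelevant object and then all of $R$, and let $\pi'$ list $R$ last. Both have essential loss $m$, by Section 2.2. However, $\mathrm{err}(\pi,R)\le\ln(m+1)/m$ and $\mathrm{err}(\pi',R)\ge1/2$.

For pairs, take a single relevant object. Let $\pi'$ always rank it second. Let $\pi$ rank it last with probability $1/(n-1)$, and first otherwise. Both have one misordered pair in expectation. Their expected errors are $1/2$ and $1/n$. □

The next identity shows that, for $s\ge2$, the ratio would be exactly one if only the classifiers $T_\pi$ were allowed.

**Proposition 2.** *For $|S|\ge2$, let $\mu(S)=\int_0^1p^{|S|-2}(1-p)^{n-|S|+1}dp$. If $s\ge2$, then*

$$1-MAP(\pi,R)=\frac1m\sum_{|S|\ge2}\mu(S)\,I_{\{\text{the first entry of }T_\pi(S)\text{ is irrelevant and the second is relevant}\}} .$$

*Proof.* By the binomial theorem, the sets whose first two objects are at positions $a<b$ have total weight $\int_0^1(1-p)^{b-1}dp=1/b$. Also, $M(\pi,R)$ is the sum of $1/b$ over the pairs $a<b$ with an irrelevant object at $a$ and a relevant one at $b$. □

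Thus a loss can coincide with the measure on every ranking and still, by Theorem 2, fail to give a constant factor when it is minimized over context-dependent models.

Theorem 3 is unchanged if tasks may also show the classifier a forced prefix of already removed objects. The lower bound applies to classifiers that ignore the prefix, and the upper bound uses only empty prefixes.

For $s=1$, the loss (8) has a simple form. One samples sub-lists at the densities $1/2,1/4,1/8,\dots$, and charges the classifier when it picks an irrelevant object although a relevant one is present. The weights depend on the labels only through $m$. Training is therefore a cost-sensitive multiclass classification problem.

The decoder does not need the whole table of $T$. It uses only $O(\log n)$ vectors $w$ of selection probabilities, which can be estimated by sampling. We use common samples within each block, to preserve nesting. A ranking as in Lemma 3 is obtained by fitting a doubly stochastic matrix by linear programming, and sampling from its Birkhoff decomposition. An entrywise error $\delta'$ in the estimates has the same effect on the proof as adding $O(n\delta')$ to each $\ell_x$ and $\tilde\ell_x$. Hence, for fixed $\eta$ and $B\le n$, condition (b) holds up to an additive $\delta$ with time and classifier calls polynomial in $n$ and $1/\delta$.

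## 5 Conclusion and future work

We have determined, to leading order, the best multiplicative guarantee for (1−MAP) that an additive loss on $s$-step classifications can give for context-dependent classifiers. Single classifications on random sub-lists lose only $(1+o(1))\ln\ln n/\ln\ln\ln n$. Removing this growth requires sequences of polynomial length. The following issues remain open.

(1) Our result is asymptotic, and the constants $C_\eta$ are large. We have not run experiments, and better constants would be needed to recommend particular weights for realistic list lengths.

(2) The loss (8) counts classification errors. We have not addressed the computational cost of minimizing it over a restricted model class.

(3) We have treated MAP only. It would be interesting to find the trade-off between sequence length and ratio for cascade measures, and for losses that couple the answers on several sub-lists.
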